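\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}

\title{Minimum-Energy Orbit Transfer Has No Algebraic Order Reduction Beyond Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper solves the order reduction problem, in the class of algebraic
mappings, for minimum-energy control of a point in the Newtonian field of
finitely many fixed masses, in the plane or in space, with unconstrained
thrust. One mass gives the controlled Kepler problem. Every algebraic
factorsystem of the equations of extremals either consists of functions of
the Hamiltonian and the conserved angular momentum, or retains all algebraic
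invariants of the rotational symmetry. There is no algebraic factorization
onto a non-degenerate optimal control system with fewer states. For the
spatial Kepler problem, symmetry lowers the order from 12 to 7. Along almost
every extremal, the distance to the centre cannot be obtained by solving any
chain of linear differential equations and algebraic differential equations
of order less than 7. The proof studies invariant distributions through
periods of cubic curves, which are the extremals in the short-time limit.
\end{abstract}

\section{Introduction}

Symmetry is the usual means of lowering the order of an optimal control
problem \cite{ech,oh}. Borovikov \cite{bor}, extending Chernoplekov's work on
variational problems, studied a wider notion: an order reduction is any
submersion onto a smaller problem that sends extremals to extremals. He
related such mappings to factorizations of the Hamiltonian system and wrote
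down the equations they satisfy. He also showed that a problem without point
symmetries can have a factorization. So when the symmetries of a problem have
been used up, one still has to ask whether its order can be lowered further.
The equations of \cite{bor} can verify a proposed reduction, but they do not
tell how to find all of them.

We answer this question for a classical problem of optimal control, the
minimum-energy (power-limited) transfer in a gravitational field. Conserved
quantities of optimal transfers have been studied from Pines \cite{pin} to
the recent paper \cite{neg}. Averaging leads to a much simpler system
\cite{ede}, which in the plane is Liouville integrable \cite{bc}. The closest
negative result is due to Orieux, Caillau, F\'ejoz and Combot \cite{occf},
who proved that the minimum-time Kepler problem is not meromorphically
integrable. Non-integrability does not exclude order reduction, since a
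factorsystem need not come from first integrals. We know of no earlier
determination of the possible reductions for either cost.

Here we treat any finite number of fixed point masses, in the plane or in
space. Theorem 1 shows that every invariant algebraic distribution of the
extremal flow either lies in the span of the classical fields or contains the
skew-orthogonal complement of this span. Theorem 2 deduces that symmetry gives
the lowest order attainable by algebraic mappings, even with a change of
time. Corollary 1 shows that the problem has no proper algebraic
factorization in the category of \cite{bor}. Theorem 3 admits transcendental
steps, such as quadratures and auxiliary differential equations. It shows
that almost every extremal is irreducible in the sense of Painlev\'e and
Nishioka \cite{nis}.

Some restriction on the mappings is necessary for the Hamiltonian system:
near a non-singular point, straightening the flow gives smooth factorsystems
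of every order. We use algebraic functions, as in Bruns's theorem on first
integrals \cite{bru}. The results concern the general extremal. They say
nothing about special invariant subsets, such as the motions with zero thrust.

The method uses several known ideas. Ziglin \cite{zig} obtained obstructions
from monodromy in complex time. Casale and Davy \cite{cd} proved
irreducibility by specializing a parameter. Jaoui \cite{jao} passed from the
absence of invariant foliations to minimality. The fact that critical values
locally determine a function goes back to Lyashko and Looijenga \cite{loo}.
The new step is in Section 4. A period with a pole forces an invariant
distribution to respect a family of straight lines in the phase space, and
the poles of the other periods along these lines determine the extremal up to
symmetry.

\section{The Lagrangian System and Its Factorizations}

Let $n=2$ or $3$. Let $c_1=0,c_2,\dots,c_k$ be distinct points of $\R^n$,
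$k\ge1$, and let $m_1,\dots,m_k$ be non-zero real numbers. We consider
\begin{equation}\label{LS}
\int_0^T\tfrac12|u|^2dt\to\mathrm{extr},\qquad
\dot q=v,\qquad \dot v=F(q)+u,\qquad u\in\R^n,
\end{equation}
with fixed boundary points, where
$$F(q)=-\sum_{j=1}^k m_j\frac{q-c_j}{|q-c_j|^3}.$$
There are no abnormal extremals. By the maximum principle the dual variable
of $v$ equals the control, so we denote it by $u$ as well. Let $p$ be the dual
variable of $q$. The extremals are the trajectories of the Hamiltonian field
$X$ given by
$$H=p\cdot v+u\cdot F(q)+\tfrac12|u|^2,\qquad
\omega=dp\wedge dq+du\wedge dv,$$
that is,
$$\dot q=v,\qquad \dot v=F+u,\qquad \dot u=-p,\qquad \dot p=-F_q^{T}u.$$

Let $G$ be the identity component of the group of rotations fixing all the
centres. It acts on $q,v,u,p$ simultaneously. Let $O$ be the distribution
tangent to its orbits. Let $J$ be the list of its $\dim G$ Noether integrals,
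which are components of $q\wedge p+v\wedge u$. For $k=1$ there is also the
scaling field
$$Z=2q\,\partial_q-v\,\partial_v-4u\,\partial_u-7p\,\partial_p,\qquad
[X,Z]=3X,\quad L_Z\omega=-5\omega,\quad ZH=-8H.$$
Denote by $S$ the distribution spanned by $X$, by $O$ and, if $k=1$, by $Z$.
It is involutive. Fixing $H$ and $J$ and factoring out the rotations that
preserve $J$ gives a system of order
$$D=4n-1-\dim G-\rk G.$$
The possible values are as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $\dim G$ & $\dim S$ & $4n-\dim G$ & $D$\\ \hline
one centre in space & 3&5&9&7\\
one centre in the plane &1&3&7&5\\
$k\ge2$ collinear centres in space &1&2&11&9\\
all other cases &0&1&$4n$&$4n-1$
\end{tabular}
\end{center}

We complexify the phase space to $M=\C^{4n}$, keeping the dot product
bilinear. Let ${\cal F}$ be the algebraic closure of $\C(M)$, with the roots
$|q-c_j|$ fixed in it. Its elements are the algebraic functions. They are
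algebraically independent exactly when their differentials are independent.
Let ${\cal C}$ be the algebraic closure of $\C(H,J)$.

\begin{definition}
An algebraic factorization is an algebraically closed field
$\C\subset{\cal K}\subset{\cal F}$ with $X{\cal K}\subset{\cal K}$. Its order
is its transcendence degree over $\C$.
\end{definition}

In coordinates, this is a list of independent algebraic functions
$y=y(q,v,u,p)$ that obey a closed system $\dot y=f(y)$. The factorsystem is
not required to be Hamiltonian.

\begin{definition}
An algebraic distribution is an ${\cal F}$-linear space $U$ of vector fields
with coefficients in ${\cal F}$. It is invariant if $[X,U]\subset U$.
\end{definition}

The fields that annihilate a factorization form an invariant involutive
distribution. The distribution $S$ is invariant. Sums of invariant
distributions and their $\omega$-orthogonal complements $U^\perp$ are
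invariant too.

\section{Invariant Distributions}

\begin{theorem}\label{T1}
Every invariant algebraic distribution $U$ of the system of extremals of
(\ref{LS}) satisfies $U\subset S$ or $U\supset S^\perp$.
\end{theorem}

We prepare the proof by passing to short times. The mapping
$$(q,v,u,p)\mapsto(q,\epsilon v,\epsilon^2u,\epsilon^3p)$$
multiplies $\omega$ by a constant and preserves $O$ and $Z$. It takes $X$ to
$\epsilon^{-1}X_\epsilon$, where $X_\epsilon$ has the Hamiltonian
$$H_0+\epsilon^2u\cdot F(q),\qquad H_0=p\cdot v+\tfrac12|u|^2 .$$
The trajectories of $X_0$ are cubic curves. We identify a point $z\in M$ with
the cubic $q(t)=q+vt+ut^2/2-pt^3/6$. The flow $\Phi^t$ of $X_0$ is then the
shift of time. Tangent vectors are also cubics, and for any $t$
\begin{equation}\label{omega}
\omega(\xi,\eta)=\ddot\xi\cdot\dot\eta-\dot\xi\cdot\ddot\eta
-\dddot\xi\cdot\eta+\xi\cdot\dddot\eta .
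\end{equation}

For a centre $c$ put
$$\sigma(t)=(q(t)-c)\cdot(q(t)-c),\qquad N(t)=(q(t)-c)\cdot\ddot q(t).$$
Take an arc in the complex $t$-plane that joins two simple roots of $\sigma$
and meets no other root. The integral
\begin{equation}\label{period}
f=\oint N\sigma^{-3/2}\,dt
\end{equation}
around a thin contour enclosing the arc will be called a {\it period}. It is
a locally defined holomorphic function on $M$, determined up to sign. We write
$X_f$ for the Hamiltonian field of a function $f$.

\begin{definition}
An algebraic distribution is stable for the centre $c$ if, outside some
algebraic hypersurface, all its branches are preserved by the Hamiltonian
fields of all the periods (\ref{period}).
\end{definition}

Let $S^c$ be spanned by the fields
$$\dot q(t),\qquad \Omega(q(t)-c)\quad(\Omega^T=-\Omega),\qquad
2(q(t)-c)-3t\dot q(t).$$
The fields of the first two kinds preserve $\omega$ and $f$. The last one
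multiplies both by $-5$. Hence they all commute with $X_f$, and $S^c$ is
stable for $c$.

Now let $U$ be invariant, and let $U_\epsilon$ be its image under the scaling.
The Pl\"ucker coordinates of $U_\epsilon$ are algebraic in $(z,\epsilon)$.
Expand them in Puiseux series in $\epsilon$ and divide by a coordinate of the
lowest order. Setting $\epsilon=0$ gives an algebraic distribution $U_0$ of
the same rank. We use one Puiseux embedding for the field of definition of all
the distributions involved. Then the passage to $U_0$ preserves inclusions and
commutes with $\perp$. The limit $S_0$ of $S$ is spanned by $X_0$, by $O$ and,
if $k=1$, by $Z$.

\begin{lemma}\label{L1}
The distribution $U_0$ is stable for every centre $c_j$.
\end{lemma}

Proof. By Puiseux's theorem with parameters, there are an integer $e$ and an
algebraic hypersurface $B\subset M$ with the following property. Near
$(z,0)$, for $z\notin B$, the expansion of $U_\epsilon$ and its finitely many
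conjugates are holomorphic mappings of $(z,\epsilon^{1/e})$ into the
Grassmannian. Continuation in $M\setminus B$ permutes them. We take each of
them together with its branches of $|q-c_i|$. We include in $B$ the zeros of
the $|q-c_i|$, and the cubics for which the polynomials $\sigma$ of two
different centres have a common root.

Fix $z\notin B$ and an arc for the centre $c_j$. Move the arc slightly so that
it avoids the roots belonging to the other centres. Let $\gamma$ be a loop
that goes from $t=0$ to the contour around the arc, once around it, and back.
Only finitely many $t$ have $\Phi^tz\in B$, so we may assume that $\gamma$
avoids them. All the roots $|q(t)-c_i|$ return to their values along $\gamma$.

Write the solutions of $X_\epsilon$ as $\Phi^t(z(t))$. Then $z(t)$ obeys the
Hamiltonian system with Hamiltonian $\epsilon^2\ddot q(t)\cdot F(q(t))$. For
small $\epsilon$, continuation along $\gamma$ therefore defines near $z$ a
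holomorphic mapping
$${\cal M}=\mathrm{id}\pm\epsilon^2m_jX_f+O(\epsilon^4).$$
The other centres contribute nothing to the term of order $\epsilon^2$,
because their integrands are holomorphic inside the contour.

The flow carries a branch of $U_\epsilon$ to its continuation along the
solution, and the solution stays close to $\Phi^tz$. Hence some power
${\cal M}^l$ preserves the given branch. For a holomorphic section
$\xi_\epsilon$ of this branch, $\epsilon^{-2}(({\cal M}^l)^*\xi_\epsilon-\xi_\epsilon)$
is again a section. Its limit is $\pm lm_j[X_f,\xi_0]$, which thus lies in
$U_0$. The lemma is proved.

\begin{lemma}\label{L2}
If an algebraic distribution $V$ is stable for $c$, then $V\subset S^c$ or
$V\supset(S^c)^\perp$.
\end{lemma}

We postpone this lemma to the next section.

\medskip
Proof of Theorem \ref{T1}. First we show that $\bigcap_jS^{c_j}=S_0$. Suppose
that $\tau\dot q+\Omega q+\zeta(2q-3t\dot q)$ does not depend on $t$. For a
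generic cubic $\sum q_it^i$, the coefficients of $t^3$ and $t^2$ give
$$(\Omega-7\zeta)q_3=0,\qquad 3\tau q_3+(\Omega-4\zeta)q_2=0.$$
Multiplying both by $q_3$ we get $\zeta=\tau=0$. Then $\Omega=0$, because
$n\le3$. So the generators of $S^c$ are independent. Moreover, a vector of
$S^{c_i}\cap S^{c_j}$ has the same coefficients $\tau,\Omega,\zeta$ in both
spaces, and $(\Omega+2\zeta)(c_i-c_j)=0$. For $i\ne j$ this means that
$\zeta=0$ and $\Omega(c_i-c_j)=0$. The claim follows.

By Lemmas \ref{L1} and \ref{L2}, for each $j$ either $U_0\subset S^{c_j}$ or
$U_0\supset(S^{c_j})^\perp$. Since $\dim S^{c_j}=2n-1$, the rank of $U$
decides the alternative, so it is the same for all $j$. Thus every invariant
$U$ satisfies
\begin{equation}\label{alt}
U_0\subset S_0\qquad\mbox{or}\qquad U_0\supset S_0^\perp .
\end{equation}
Replacing $U$ by $U^\perp$ if necessary, assume the first case. Then
$U'=U+S$ has rank at most $2\dim S$, and $U'_0\supset S_0$. Apply (\ref{alt})
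to $U'$. If $U'_0\subset S_0$, then $\rk U'=\dim S$, and so $U\subset S$.

Otherwise $U_0'\supset S_0+S_0^\perp$, which gives
$$2\dim S\ge4n-\dim(S_0\cap S_0^\perp).$$
For $k\ge2$ this is false, because $\dim S\le2$. For $k=1$ the left side is
$4n-2$, and it suffices to see that $\dim(S_0\cap S_0^\perp)\le1$. Take a
vector of this intersection. Pairing with $X_0$ shows that it has no
$Z$-component, since $ZH_0\ne0$. Pairing with the rotations shows that its
rotational part preserves $J$, which leaves one parameter. Pairing with $Z$
then determines its $X_0$-component. The theorem is proved.

\section{Distributions Preserved by the Periods}

In this section we prove Lemma \ref{L2}, with the centre $c$ placed at the
origin. We start with the behaviour of an integral whose contour is pinched.

\begin{lemma}\label{L3}
Let $A(x)$ and $\Pi(x)$ be polynomials depending holomorphically on
parameters. Suppose that two roots of $\Pi$ merge into a double root, and let
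$\kappa$ be the nearby critical value of $\Pi$. Take an arc that leaves one of
these roots, away from the other, and ends at a third, simple root. Then the
integral around the arc has the form
$$\oint A\Pi^{-3/2}dx=\frac C\kappa+A_1\log\kappa+A_2$$
with $C,A_1,A_2$ holomorphic in the parameters. If $\Pi=y^2+\kappa$ in a local
coordinate $y$, then $\pm C$ is the sum of the values of $A\,dx/dy$ at the two
merging roots. In particular, for $\kappa=0$ we have $C^2=8A^2/\Pi''$ at the
double root.
\end{lemma}

Proof. For $\kappa>0$ the contour can be made of a real segment $|y|\le l$ and
a part that stays away from the roots. The latter gives a holomorphic term.
By Weierstrass division,
$$A\,dx/dy=b_0+b_1y+(y^2+\kappa)b_2(y).$$
The first term contributes $2b_0l/(\kappa\sqrt{l^2+\kappa})$, which is
$2b_0/\kappa$ up to a holomorphic function. The second contributes zero.

In the remaining integral $\int_{-l}^lb_2(y^2+\kappa)^{-1/2}dy$ we treat
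$\kappa$ as an independent parameter. When $\kappa$ turns around $0$, this
integral changes by a multiple of the integral around both roots, which is
holomorphic. After subtracting a suitable $A_1\log\kappa$ it is single-valued
and has at most logarithmic growth. Hence it is holomorphic. The lemma is
proved.

\subsection*{Cubics tangent to the isotropic cone}

Consider the cubics
$$q(t)=\sum_{i=0}^3q_i(t-t_0)^i,\qquad q_0\ne0,\qquad
q_0\cdot q_0=q_0\cdot q_1=0,$$
for which $\sigma$ has a double root $t_0$. If $n=2$, we also require $q_0$ to
lie on a fixed one of the two isotropic lines. The closure of this set is an
irreducible hypersurface $\Delta\subset M$. Put
$$a=q_0\cdot q_2,\qquad b=q_0\cdot q_3,\qquad x=\frac1{t-t_0},\qquad
\ell(x)=ax+b.$$
Then $\sigma=x^{-6}P(x)$, where $P=P_4x^4+\dots+P_0$ has the coefficients
$$P_4=q_1\cdot q_1+2a,\qquad P_3=2q_1\cdot q_2+2b,\qquad
P_2=q_2\cdot q_2+2q_1\cdot q_3,$$
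$$P_1=2q_2\cdot q_3,\qquad P_0=q_3\cdot q_3 .$$
Expanding $q\cdot\ddot q$ we find
$$x^4N=6P-2xP'+x^2K,\qquad
K=2(a+P_4)x^2+(P_3+4b)x+2q_1\cdot q_3 .$$
The polynomials $P,\ell,K$ determine all the products $q_i\cdot q_j$.

Let $w=q_0(t-t_0)^3$. The line $z+sw$ through $z\in\Delta$ stays in $\Delta$.
Along it $t_0,q_0,\ell,K,P_4$ are constant, and $P$ is replaced by
$$P^s=P+2s\ell=2\ell\,(s-R),\qquad R=-\frac P{2\ell}.$$
Let $g$ be a period whose arc joins two simple roots. It is holomorphic near
$z$ in $M$, and on the line it equals
\begin{equation}\label{g}
g(z,s)=\pm\oint x^3\bigl(6P^s-2x(P^s)'+x^2K\bigr)(P^s)^{-3/2}dx .
\end{equation}
Let $x_0$ be the root of $\ell$. Let $x_j$, $j\ge1$, be the finite critical
points of $R$, and put $s_j=R(x_j)$. At a generic point of $\Delta$ the numbers
$a,P_4,P_0$ are non-zero, the $q_i$ span $\C^n$, and the following holds.

{\it Space.} We have $P(x_0)\ne0$. There are four critical points. They are
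simple and non-zero, and their values $s_1,\dots,s_4$ are distinct and
non-zero. Also $K(x_j)\ne0$ for $j\ge1$, $K(0)\ne0$, and $aP_3\ne4bP_4$.

Since $\Delta$ is irreducible, one example suffices to check this. Take $b=0$,
and take $P$ close to $x^4+3$ with $P_3\ne0$. Then the $x_j$ are close to the
fourth roots of unity and do not depend on $a$. The Gram matrix of the $q_i$
has rank 3, and so is realized in $\C^3$, when
$(q_1\cdot q_3)^2=(P_4-2a)P_0\ne0$. For large $a$ we get $K(0)\ne0$ and
$K(x_j)\sim2ax_j^2\neq0$.

{\it Plane.} In isotropic coordinates $q=(\alpha,\beta)$ we have
$\sigma=2\alpha\beta$, and $\alpha$ has a double root at $t_0$. Substitution
shows that
$$-R=x^3\beta(t)/\beta(t_0),\qquad K=-\ell R''.$$
Thus $-R$ is an arbitrary monic cubic polynomial, and $\ell$ is arbitrary.
There are two critical points, and we also put $s_0=R(x_0)$. Generically
$x_0,x_1,x_2$ are distinct and non-zero, so are $s_0,s_1,s_2$, and
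$R''(x_0)\ne0$.

We call $s_1,\dots,s_4$ in space, and $s_0,s_1,s_2$ in the plane, the
{\it singular values}. They are the values of $s$ at which $P^s$ has a double
root.

\begin{lemma}\label{L4}
Near a generic $z\in\Delta$, for each singular value $s_j$ some period
(\ref{g}) continues along a path from $s=0$ to $s_j$ as
\begin{equation}\label{pole}
g=\frac{\rho_j}{s-s_j}+A_1\log(s-s_j)+A_2 .
\end{equation}
Here $A_1,A_2$ are holomorphic in $(z,s)$, and $\rho_j=\rho_j(z)\ne0$. For
$j\ge1$,
\begin{equation}\label{rho}
\rho_j^2=-\frac{x_j^{10}K(x_j)^2}{\ell(x_j)^3R''(x_j)} .
\end{equation}
\end{lemma}

Proof. Take the arc of Lemma \ref{L3} for $s$ near $s_j$ and transport it back
to $s=0$. It can be moved off $x=0$, where the integrand is regular, so it
defines a period.

For $j\ge1$, at the double root the numerator of (\ref{g}) equals
$x_j^5K(x_j)$. There we also have $(P^s)''=-2\ell R''$ and
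$\partial\kappa/\partial s=2\ell$. Lemma \ref{L3} gives (\ref{pole}) and
(\ref{rho}).

For $j=0$ the merging roots are $x_0$ and a root $x'$ of $s-R$, and $\kappa$
is $(s-s_0)^2$ times a unit. The bracket in (\ref{g}) equals $-4ax_0(s-s_0)$
at $x_0$. At $x'$ it equals $\ell(4xR'-x^2R'')$, and
$\ell(x')\sim a(s-s_0)/R'(x_0)$. The sum of the two values is asymptotic to
$$-a\,x_0^2\,\frac{R''(x_0)}{R'(x_0)}\,(s-s_0).$$
So $C$ has a simple zero, and $C/\kappa$ has a simple pole. The lemma is
proved.

\medskip
These poles determine the cubic infinitesimally, up to symmetry. Put
$\chi=\sqrt{P_4}/a$.

\begin{lemma}\label{L5}
Let $\xi$ be tangent to $\Delta$ at a generic point. Suppose that for some
numbers $\lambda,\mu$
\begin{equation}\label{tor}
\xi s_j=\lambda s_j\ \ (\mbox{all }j),\qquad
\xi\rho_j=(\lambda-\mu)\rho_j\ \ (j\ge1),\qquad
\xi\chi=(\lambda+2\mu)\chi .
\end{equation}
Then $\xi\in S^c$.
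\end{lemma}

Proof. The conditions are linear in $(\xi,\lambda,\mu)$. The shift of time
satisfies them with $\lambda=\mu=0$, so we may assume that $\xi t_0=0$. We let
$\xi$ act on functions of $x$ through their coefficients.

For $j\ge1$ we have $\xi s_j=(\xi R)(x_j)$. Hence $\lambda R-\xi R$ vanishes
at the critical points of $R$. In space, $\lambda R-\xi R$ and $R'$ are
polynomials of degrees at most 5 and exactly 4, divided by $\ell^2$. In the
plane they are polynomials of degrees at most 3 and exactly 2. In both cases
\begin{equation}\label{LL}
\xi R+\psi R'=\lambda R,\qquad \deg\psi\le1 .
\end{equation}
Differentiating (\ref{LL}) in $x$ gives $\xi x_j=\psi(x_j)$ for $j\ge1$. The
same holds for $j=0$. In space it follows from the double pole in (\ref{LL}),
and in the plane from $\xi s_0=\lambda s_0$.

The field $2q-3(t-t_0)\dot q$ belongs to $S^c$ and gives $q_i$ the weight
$2-3i$. If $x$ has weight $-3$, then $R,\rho_j,\chi$ have weights $-9,-14,1$.
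So this field satisfies (\ref{tor}) with $\lambda=-9$, $\mu=5$, $\psi=-3x$.
Subtracting a multiple of it, we make $\psi$ constant.

Put $\hat\xi=\xi+\psi\,\partial_x$ and $\nu=\xi a/a$. Then
$\hat\xi\ell=\nu\ell$ and $\hat\xi R''=\lambda R''$. The logarithmic derivative
of (\ref{rho}) gives
\begin{equation}\label{logd}
\frac{5\psi}{x_j}+\frac{\hat\xi K}{K}(x_j)=\nu'\quad(j\ge1),\qquad
\nu'=\tfrac32(\nu+\lambda)-\mu .
\end{equation}

In space, (\ref{logd}) says that the polynomial $5\psi K+x(\hat\xi K-\nu'K)$,
of degree at most 3, has four roots. So it is zero. Since $K(0)\ne0$, we get
$\psi=0$ and $\xi K=\nu'K$. Also $\xi\ell=\nu\ell$ and $\xi P=(\lambda+\nu)P$.
The two leading coefficients of $K$ now give
$$(\nu-\nu')a+(\lambda+\nu-\nu')P_4=0,\qquad
4(\nu-\nu')b+(\lambda+\nu-\nu')P_3=0 .$$
Since $aP_3\ne4bP_4$, it follows that $\nu'=\nu$ and $\lambda=0$.

In the plane, the leading coefficient of (\ref{LL}) gives $\lambda=0$. Then
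$K=-\ell R''$ gives $\hat\xi K=\nu K$. Since $x_1\ne x_2$, equations
(\ref{logd}) give $\psi=0$ and $\nu'=\nu$.

In both cases $\xi$ multiplies $P,\ell,K$ by the same number $\nu$, and
$\lambda=0$, $\mu=\nu/2$. The last condition in (\ref{tor}) becomes
$-\nu/2=\nu$, so $\nu=0$. Thus $\xi$ preserves $t_0$ and all the products
$q_i\cdot q_j$. The $q_i$ span $\C^n$, so $\xi$ is an infinitesimal rotation.
The lemma is proved.

\subsection*{Proof of Lemma \ref{L2}}

Choose a generic point $z_*\in\Delta$. Near it, the exceptional hypersurface
of $V$ is contained in $\Delta$. Let $\kappa$ be the critical value of $\sigma$
near $t_0$. It is a local equation of $\Delta$, and on $\Delta$ we have
$d\kappa(\eta)=2q_0\cdot\eta(t_0)$. By (\ref{omega}), $X_\kappa=\pm w/3$ there.

Lemma \ref{L3} gives a period with $C^2=16a^2/P_4$ on $\Delta$. Putting
$\delta=\kappa/C$ and $Y=X_\delta$, we write this period and its field as
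\begin{equation}\label{Xf}
\begin{aligned}
f&=\delta^{-1}+A_1\log\delta+A_2,\\
X_f&=(-\delta^{-2}+A_1\delta^{-1})Y+\log\delta\,X_{A_1}+X_{A_2},
\end{aligned}
\end{equation}
with holomorphic $A_1,A_2$. On $\Delta$ we have $Y=\pm\chi w/12$. Since $\chi$
is constant on the lines $z+sw$, the flow of $Y$ moves along them with
constant speed. All limits $\delta\to0$ below are taken in a sector.

{\it Step 1: $V$ extends across $\Delta$.} By Lemma \ref{L4}, some holomorphic
period $g$ is not constant on the line through $z_*$. Moving $z_*$ slightly,
we get $X_g\delta=-Yg\ne0$. Straighten the field $X_g$. Outside $\Delta$, a
branch of $V$ is locally independent of the coordinate along $X_g$. It
therefore extends to a holomorphic subbundle near $z_*$. The same flow
preserves $S^c$. So, to prove that $V\subset S^c$, it is enough to prove it on
$\Delta$. The same remarks apply to $V^\perp$, which is also stable.

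{\it Step 2: $V$ or $V^\perp$ is tangent to $\Delta$.} Let $\xi$ be a
holomorphic section of $V$. By (\ref{Xf}),
$$\delta^3[\xi,X_f]\to2(\xi\delta)Y\qquad(\delta\to0).$$
Hence $(\xi\delta)Y\in V$ on $\Delta$. Either $\xi\delta=0$ on $\Delta$ for
all $\xi$, or $Y\in V$ on $\Delta$. In the second case
$V^\perp\subset Y^\perp=T\Delta$. Replacing $V$ by $V^\perp$ if necessary, we
assume that $V$ is tangent to $\Delta$. It remains to show that
$V\subset S^c$ on $\Delta$.

{\it Step 3: transport along the lines.} For sections of $V$ we now have
$\xi\delta=\mu(\xi)\delta$, where $\mu$ is a holomorphic linear form on $V$.
By (\ref{Xf}), the section $\eta=\delta^2[\xi,X_f]$ of $V$ tends on $\Delta$ to
$$\nabla\xi:=[Y,\xi]+2\mu(\xi)Y .$$
So $\nabla$ is a connection on $V|_\Delta$ along $Y$.

Since $Y\delta=0$, both $X_f\delta$ and $\xi(X_f\delta)$ are $O(\log\delta)$.
Therefore
$$\mu(\eta)=\delta\bigl(\xi(X_f\delta)-X_f(\mu(\xi)\delta)\bigr)
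=Y\mu(\xi)+O(\delta\log\delta).$$
In the limit, $\mu(\nabla\xi)=Y\mu(\xi)$.

Extend a given vector $\xi_*\in V(z_*)$ to a section of $V|_\Delta$ with
$\nabla\xi=0$. Then $\mu=\mu(\xi)$ is constant on the lines, and
\begin{equation}\label{par}
[Y,\xi]=-2\mu Y .
\end{equation}

{\it Step 4: the other periods.} Let $g$ be any period that is holomorphic
near $z_*$. For a section $\xi$ of $V$, the field $[X_g,\xi]$ lies in $V$ and
so is tangent to $\Delta$. On $\Delta$ this means that
$\xi(X_g\delta)=\mu X_g\delta$, that is, $\xi(Yg)=\mu Yg$. Together with
(\ref{par}) it gives
$$Y(\xi g+\mu g)=0 .$$

Let $\varphi^\tau$ be the flow of $Y$. By (\ref{par}), the value of $\xi$ at
$\varphi^\tau(z_*)$ is $\varphi^\tau_*\xi_*-2\mu\tau Y$. Also
$g(\varphi^\tau(z))=g(z,s)$ with $s=\pm\tau\chi(z)/12$. Consequently
\begin{equation}\label{key}
\xi_*g(\cdot,s)+\lambda s\,\frac{\partial g}{\partial s}+\mu g=\mathrm{const},
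\qquad \lambda=\frac{\xi_*\chi}{\chi}-2\mu .
\end{equation}
This is an identity between holomorphic functions of $s$, with $\lambda$ and
$\mu$ independent of $g$. Continue it to a singular value and substitute
(\ref{pole}). The double pole gives $\xi_*s_j=\lambda s_j$. With this equality
the logarithm contributes no pole, and the simple pole gives
$\xi_*\rho_j=(\lambda-\mu)\rho_j$.

So (\ref{tor}) holds, and $\xi_*\in S^c$ by Lemma \ref{L5}. The argument
applies at all nearby points of $\Delta$. By Step 1, $V\subset S^c$ on an open
set, and hence identically. This proves Lemma \ref{L2} and completes the proof
of Theorem \ref{T1}.

\section{Factorization of the Optimal Control System}

\begin{theorem}\label{T2}
For the system of extremals of (\ref{LS}) the following holds.
\begin{enumerate}
\item Every algebraic first integral belongs to ${\cal C}$.
\item An algebraic factorization ${\cal K}$ either lies in ${\cal C}$ or
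contains every algebraic function annihilated by $O$. In the second case its
order is at least $4n-\dim G$, and ${\cal KC}$ has transcendence degree at
least $D$ over ${\cal C}$.
\item Let ${\cal C}\subset{\cal K}\subset{\cal F}$ be an algebraically closed
field with $hX{\cal K}\subset{\cal K}$ for some non-zero $h\in{\cal F}$. Then
its transcendence degree over ${\cal C}$ is at most $1$ or at least $D$.
\end{enumerate}
\end{theorem}

The third statement allows a change of time. The value 1 is trivial there,
since any non-conserved function can serve as the new time. Reduction by $G$
attains all the lower bounds.

\medskip
Proof. Put $W=\ker dH\cap\ker dJ$. We first note that an involutive
distribution containing $S^\perp$ contains $W$. For $k\ge2$ we have
$S^\perp=W$. For $k=1$ we have $S^\perp=W\cap\ker\theta$, where
$\theta=i_Z\omega$ and $d\theta=-5\omega$. The rank of $S^\perp$ exceeds $2n$,
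so $\omega$ does not vanish on it. Hence some bracket of its sections lies in
$W$ but not in $\ker\theta$, as required.

1. If $Xy=0$, then $\ker dy$ is invariant and involutive, and its rank exceeds
$\dim S$. By Theorem \ref{T1} it contains $S^\perp$, and hence $W$. So
$y\in{\cal C}$.

2. Let $U$ be the annihilator of ${\cal K}$. If $U\supset S^\perp$, then
$U\supset W$ and ${\cal K}\subset{\cal C}$. Otherwise $U\subset S$, and we must
show that $U\subset O$.

Let $\Gamma$ be the complex algebraic group generated by $G$ and, if $k=1$, by
the flow of $Z$. Let $S'$ be the distribution tangent to its orbits, so that
$S=S'\oplus\langle X\rangle$. Suppose that $U\not\subset S'$. Complete a
transcendence basis of ${\cal K}$ to algebraic local coordinates on $M$. The
coordinate fields of the added coordinates span $U$, so one of them is not in
$S'$. Its flow $\varphi^\tau(z)$ is algebraic in $(\tau,z)$.

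Take an affine subspace $\Sigma$ through a generic point, complementary to
$S$. The mapping
$$\Sigma\times\C\times\Gamma\to M,\qquad
(z,\tau,\gamma)\mapsto\gamma\varphi^\tau(z)$$
is algebraic and locally invertible. It sends each set $z=\mathrm{const}$ into
a leaf of $S$. The $\Sigma$-components of its inverse are therefore
$4n-\dim S$ independent algebraic first integrals. This number exceeds
$1+\dim G$, which contradicts part 1.

Thus $U\subset S'$. If $k=1$ and $U$ contains a field $\xi\in Z+O$, then it
also contains $[X,\xi]\in3X+O$, which is impossible. So $U\subset O$, and
${\cal K}$ contains all the algebraic functions annihilated by $O$. The
annihilator of ${\cal KC}$ lies in $O\cap W$, whose rank is $\rk G$. This gives
the two bounds.

3. We may assume that ${\cal K}\ne{\cal C}$. By part 1, $X$ does not lie in
the annihilator $U$ of ${\cal K}$. The distribution $U+\langle X\rangle$ is
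invariant, involutive and contained in $W$. By Theorem \ref{T1} it either
equals $W$ or lies in $S\cap W$, which has rank $1+\rk G$. The transcendence
degree is $1$ in the first case and at least $D$ in the second. The theorem is
proved.

\medskip
We now return to the category of \cite{bor}. There a Lagrangian system has
dynamics $\dot y=f(y,w)$, $y\in\R^\nu$, with an integral cost. If it is
non-degenerate, its extremals are given by a smooth Hamiltonian system of
order $2\nu$.

\begin{corollary}
Suppose that a submersion $(q,v,u)\mapsto(y,w)$, defined on an open set, maps
the extremals of (\ref{LS}) to extremals of a smooth non-degenerate Lagrangian
system with $\nu\ge1$ states. If the components of $y$ are algebraic, then
$\nu=2n$. Thus no such mapping lowers the order of (\ref{LS}).
\end{corollary}

Proof. The identity $y_qv+y_v(F+u)-y_up=f(y,w)$ holds for all $p$. Hence
$y=y(q,v)$ and $\nu\le2n$. If $Xy=0$, then $y_v=0$ and $y_q=0$, which is
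impossible for a submersion. So the factorization ${\cal K}$ generated by
$y,Xy,X^2y,\dots$ does not lie in ${\cal C}$. By the proof of Theorem
\ref{T2}, its annihilator $U$ lies in $O$.

The jets of extremals of the target depend smoothly on $2\nu$ parameters. By
Sard's theorem the order of ${\cal K}$ is at most $2\nu$, that is,
$4n-\rk U\le2\nu$. On the other hand, $G$ acts locally freely at a generic
state $(q,v)$. So $U$ projects injectively to the state space, and its image
lies in $\ker dy$. This gives $\rk U\le2n-\nu$. The two inequalities imply that
$\nu\ge2n$. The corollary is proved.

\medskip
{\bf Example 1.} In the spatial Kepler problem, the function $|q|^2$ and its
time derivatives are rotation invariant. By Theorem \ref{T2} they determine
all the other algebraic invariants up to finitely many choices. The least
order of an autonomous algebraic equation satisfied by $|q|^2$ on all
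extremals is 9. It is 7 if the coefficients may depend on $H$ and $J$. No
non-conserved algebraic function satisfies such equations of lower order.

{\bf Example 2.} For two centres in the plane, the uncontrolled motion is
Euler's problem, which separates in elliptic coordinates. The optimal control
problem inherits no algebraic reduction from this. Here $G$ is trivial, so the
only algebraic factorizations are $\C$, the functions of $H$, and the whole
system of order 8.

\section{Reduction by Transcendental Steps}

A reduction might also use auxiliary variables that are found by quadratures,
or by solving other differential equations. We show that this does not help.
Let $E_0$ be the algebraic closure of the field generated by the $m_j$ and the
coordinates of the $c_j$. Call an extremal {\it generic} if its $4n$ initial
coordinates are algebraically independent over $E_0$. Almost every extremal is
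generic.

\begin{theorem}\label{T3}
Let $y(t)=|q(t)-c_1|^2$ along a generic extremal of (\ref{LS}). Let
$\C=L_0\subset L_1\subset\dots\subset L_m$ be differential fields of
meromorphic germs at $t=0$. Suppose that each $L_{i+1}$ is generated over $L_i$
either by solutions of a linear differential equation over $L_i$, of any
order, or by a solution of an algebraic differential equation over $L_i$ of
order less than $D$. Then $y\notin L_m$.
\end{theorem}

We work in a saturated differentially closed field containing the germs. We
use three known facts about the type $\pi$ of a tuple $y$ over an algebraically
closed field of constants $E$, where $E\langle y\rangle$ has finite
transcendence degree over $E$.
\begin{enumerate}
\item[(A)] \cite[Proposition 2.3]{mp}. Suppose that $y$ is algebraic over
$E\langle b\rangle$ for every $b\in E\langle y\rangle\setminus E$. Then either
$\pi$ is almost internal to a minimal type that is not locally modular, or $y$
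is interalgebraic over $E$ with a finite tuple of independent realizations of
a locally modular minimal type over $E$.
\item[(B)] A minimal type that is not locally modular is non-orthogonal to the
constants \cite{pz}. If $\pi$ is non-orthogonal to the constants, then some
tuple $b$ from $E\langle y\rangle$, not contained in $E$, has a type internal
to the constants \cite[7.4.6]{pil}.
\item[(C)] If the type of $b$ over $E$ is internal to the constants and
$E\langle b\rangle$ has no new constants, then $E\langle b\rangle$ is the
function field of a commutative algebraic group over $E$, and the derivation
is an invariant vector field. This follows from Kolchin's Galois theory; see
\cite{jm}.
\end{enumerate}

Proof. Evaluation on the extremal embeds the algebraic functions defined over
$E_0$ into the germs, and takes $X$ to $d/dt$. Algebraic dependence is decided
by Jacobians, so Theorem \ref{T2} also holds over $E_0$. Let $E\subset\C$ be the
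algebraic closure of the field generated over $E_0$ by the values of $H$ and
$J$. Then $E\langle y\rangle$ has transcendence degree $D$ over $E$. Moreover:
\begin{itemize}
\item[$(*)$] if $b\notin E$ is algebraic over $E\langle y\rangle$, then $b$ is
not constant and $y$ is algebraic over $E\langle b\rangle$.
\end{itemize}

Suppose that the type $\pi$ of $y$ over $E$ is non-orthogonal to the constants.
By (B), (C) and $(*)$, we obtain a commutative group of dimension $D$ whose
invariant 1-forms are preserved by $X$. They lift to $D$ algebraic 1-forms
$\phi_i$ on $M$. These are independent modulo $dH,dJ$, and
$L_X\phi_i\in\langle dH,dJ\rangle$. The common kernel of $dH$, $dJ$ and the
first $2n-1-\dim G$ of them is an invariant algebraic distribution of rank
$2n$. This contradicts Theorem \ref{T1}, because $\dim S<2n<\dim S^\perp$.

So $\pi$ is orthogonal to the constants, and (B) excludes the first case of
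(A). In the second case the tuple has length one, by $(*)$. Hence $\pi$ is
minimal. This means that, over any differential field containing $E$, the
function $y$ either generates an extension of transcendence degree $D$ or is
algebraic.

By orthogonality, the first alternative holds over $L_0=\C$. If $y\in L_m$,
there is an $i$ such that it holds over $L_i$ while $y$ is algebraic over
$L_{i+1}$. This step has transcendence degree at least $D$, so it adjoins
solutions of a linear equation. Such solutions are internal to the constants.
Then $\pi$ is non-orthogonal to the constants, which is a contradiction. The
theorem is proved.

\section{Conclusion}

For minimum-energy transfer in the field of finitely many fixed masses, with
unconstrained thrust, the reduction by symmetry is final in the algebraic
class. No algebraic mapping goes below it, with or without a change of time,
and no algebraic morphism leads to a non-degenerate optimal control problem
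with fewer states. For almost every extremal, the distance to a centre cannot
be recovered from linear equations and equations of lower order either.

The proof needs neither a special solution nor a genericity assumption on the
masses and their positions. It uses only the short-time limit and the poles of
its periods. Bounded thrust and moving centres are not covered.

\end{document}
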